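\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\val}{\operatorname{val}}
\newcommand{\net}{\operatorname{net}}
\newcommand{\Search}{\mathrm{Search}}
\newcommand{\VA}{\mathcal{V}_A}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Near-Optimal Time--Approximation Trade-offs for\\ Routing Attacks on Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much traffic loss an adversary can cause by changing the routing at $n$ hijacked nodes of an $N$-node network. Wu and Modiano gave an algorithm with approximation ratio $1/\sqrt n$ for single-hop networks and left multi-hop networks open. We develop a local search algorithm for all \emph{acyclic} multi-hop networks. For $t\le n^{1/4}$, it uses $N^{O(t)}$ arithmetic operations and has ratio $\Omega\big(\sqrt{t\min\{t,\log n\}}/(W\sqrt n)\big)$. The \emph{spread} $W$ is at most the number of routes that the traffic of one hijacked node can follow when every hijacked node uses a single outgoing link, and it is $1$ in single-hop networks. There, for $c=O(\log n)$, we reach ratio $c/\sqrt n$ with $N^{O(c)}$ operations. The best earlier trade-off we know of, for the special case of weighted set packing, needs $N^{O(c^2)}$. We further show that the guarantee is nearly optimal in each parameter. Unless $\mathrm{P}=\mathrm{NP}$, the polynomial-time ratio $1/(W\sqrt n)$ cannot be improved by a factor $n^\epsilon$. Under the Satisfiability Hypothesis, for $t=\lceil(\log n)^\gamma\rceil$ with any fixed $\gamma>0$, the single-hop trade-off cannot be improved by a factor $(\log n)^\epsilon$.
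\end{abstract}

\section{Introduction}

An attacker who controls a few routers can damage a network without injecting any traffic. It suffices to steer legitimate traffic onto links that cannot carry it, for example by poisoning routing tables or compromising a controller. To judge how dangerous a set of compromised nodes is, an operator needs to estimate the largest loss that these nodes can cause.

Wu and Modiano \cite{WM} formalized this task as \emph{loss maximization} and proved it NP-hard. Their multiplicative guarantee \cite[Theorem~5]{WM} states that, in a single-hop network with $n$ hijacked nodes, the better of two greedy attacks causes at least a $1/\sqrt n$ fraction of the maximum loss. They list a guarantee for multi-hop networks as future work. This paper improves the single-hop guarantee and extends it to every acyclic network.

The single-hop problem is a form of profit maximization in facility location \cite{FIMN}, and it contains weighted set packing on $n$ elements. For set packing, ratios of order $1/\sqrt n$ are classical \cite{Hal,LOS}, and the exponent $1/2$ is optimal by the hardness of independent set \cite{LOS,Zuc}. Mu'alem and Nisan \cite{MN} combine greedy selection with exhaustive search over $t$ sets. This gives ratio $\Omega(\sqrt{t/n})$ in time $N^{O(t)}$, the best trade-off in terms of $n$ that we know of. A separate line of work bounds the size of each set by a constant $k$ and studies ratios of order $1/k$; see \cite{HS,AH} for local search and \cite{kSP} for recent progress.

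Our contributions are the following. (i) \emph{Loss Maximization}: For acyclic networks of spread $W$ and $t\le n^{1/4}$, we obtain ratio $\sqrt{t\ell}/(10W\sqrt n)$ with $N^{O(t)}$ operations, where $\ell=\min\{t,\lceil\frac14\log n\rceil\}$ (Theorem~\ref{thm:main}). When $W=1$, this exceeds the ratio of \cite{WM} by a factor of order $\sqrt{t\ell}$, and that of \cite{MN} by a factor of order $\sqrt\ell$. (ii) \emph{Limit in the Spread}: Unless $\mathrm{P}=\mathrm{NP}$, the polynomial-time ratio $1/(W\sqrt n)$ is optimal up to a factor $n^\epsilon$, for every polynomial growth rate of $W$ (Theorem~\ref{thm:spread}). (iii) \emph{Limit in the Running Time}: Under the Satisfiability Hypothesis, for $t=\lceil(\log n)^\gamma\rceil$ with $\gamma>0$, the single-hop ratio $\sqrt{t\ell/n}$ is optimal up to a factor $(\log n)^\epsilon$ (Theorem~\ref{thm:time}). This includes its change of slope at $t\approx\log n$.

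Section~\ref{sec:model} defines the model and the spread. Section~\ref{sec:alg} develops the algorithm, and Section~\ref{sec:limits} presents the two limits. The three theorems are proved in the appendix. Logarithms are to base $2$.

\section{Network Models and Problem Definition}
\label{sec:model}

\subsection{Network Models}

\subsubsection{Multi-hop network}
We follow the model of \cite{WM}, but allow several sources. The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes and $M$ links. The destination $d$ is the only node without outgoing links. Link $e$ has capacity $c_e\in[0,\infty]$, and external traffic arrives at node $u$ at rate $\lambda_u\ge0$. Each node $u\ne d$ has dispatch ratios $x_{uv}\ge0$ that sum to $1$. The inflow $F_u$ of a node and the flow $f_{uv}$ on a link satisfy
\begin{equation}
F_u=\lambda_u+\sum_{(k,u)\in\mathcal E}f_{ku},\qquad f_{uv}=\min\{F_ux_{uv},\,c_{uv}\}.
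\end{equation}
Link $(u,v)$ drops traffic at rate $\delta_{uv}=F_ux_{uv}-f_{uv}$, and it is \emph{overloaded} if $\delta_{uv}>0$.

The adversary chooses the ratios at a set $\VA\subseteq\mathcal V\setminus\{d\}$ of $n\ge2$ \emph{adversarial} nodes. All other nodes are \emph{normal} and have fixed ratios. We delete the links to which a normal node assigns ratio zero, and \emph{we assume that the remaining graph is acyclic}. Equivalently, the adversary cannot create a forwarding loop. All finite data are rational, and $|I|$ denotes the length of the input.

\subsubsection{Single-hop network}
A single-hop network has ingress nodes, which receive the external traffic and include all of $\VA$, and egress nodes. Links from ingress to egress nodes have infinite capacity. Egress node $j$ has one link to $d$, whose capacity is its service rate $\mu_j$.

\subsection{Problem Definition}

An \emph{attack} $x$ is a choice of ratios at $\VA$. It is \emph{pure} if every adversarial node uses a single outgoing link. Its loss is
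\[
\Delta(x)=\sum_u\lambda_u-F_d=\sum_e\delta_e,
\]
and $\Delta_{OPT}=\max_x\Delta(x)$. An algorithm has \emph{ratio} $\rho$ if its attack always has loss at least $\rho\,\Delta_{OPT}$.

A \emph{route} of $u$ under $x$ is a path from $u$ to $d$ whose links all have positive ratios. Call a set $T$ of finite-capacity links \emph{exposed to $u$} if each $e\in T$ is the last link of $T$ on some route of $u$. The \emph{spread} $W$ is the smallest positive integer such that, under every pure attack, every set exposed to an adversarial node has at most $W$ links.

Different links of an exposed set need different routes. Hence $W\le M$, and $W$ is at most the largest number of routes that an adversarial node has under a pure attack. In particular, $W=1$ in single-hop networks. Also $W=1$ in networks of any depth whose normal nodes downstream of $\VA$ use single-path routing. Our algorithm does not need to know $W$.

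\section{Loss Maximization}
\label{sec:alg}

In this section we first rewrite loss maximization as a packing problem. We then solve the packing problem approximately by local search.

\subsection{Problem Formulation}

We begin by removing the traffic that the adversary never handles. A similar decomposition is used in \cite{WM} for no-loss throughput. Let $F^0$ and $f^0$ be the inflows and flows that result when adversarial nodes forward nothing, and put $R_i=F^0_i$ for $i\in\VA$. The \emph{reduced network} has the same graph and fixed ratios, capacities $c_e-f^0_e$, arrival rate $R_i$ at each $i\in\VA$, and no other arrivals.

\begin{proposition}
\label{prop:reduce}
There is $\Delta_0\ge0$ such that, for every attack, the loss in the original network equals $\Delta_0$ plus the loss in the reduced network.
\end{proposition}

\begin{proof}
Use bars for the reduced network. We show in topological order that $f=f^0+\bar f$. If this holds on the links entering $u$, then $F_u=\bar F_u$ for adversarial $u$, and $F_u=F_u^0+\bar F_u$ for normal $u$. In the first case $f^0_{uv}=0$, so $f_{uv}=\bar f_{uv}$. In the second case,
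\[
\min\{(F^0_u+\bar F_u)x_{uv},c_{uv}\}=f^0_{uv}+\min\{\bar F_ux_{uv},\,c_{uv}-f^0_{uv}\},
\]
whether or not $F_u^0x_{uv}$ exceeds $c_{uv}$. Thus $F_d=F_d^0+\bar F_d$. The claim follows with $\Delta_0=\sum_u\lambda_u-F^0_d-\sum_iR_i$, which is the total rate dropped on links under $f^0$.
\end{proof}

The reduction preserves $W$, and adding $\Delta_0$ can only improve a ratio. For the rest of this section we work in the reduced network and keep the symbols $c_e$ and $\Delta$.

Next we describe certificates of loss. A \emph{weighting} is a vector $z\ge0$ on the links that vanishes on infinite-capacity links. We write $c\cdot z$ for the sum of $c_ez_e$ over the finite-capacity links. Put $p_d(z)=0$, and define in reverse topological order
\begin{equation}
\label{eq:p}
p_u(z)=\begin{cases}
\sum_v x_{uv}\min\{1,\,z_{uv}+p_v(z)\}, & u\text{ normal},\\[2pt]
\max_{v:(u,v)\in\mathcal E}\min\{1,\,z_{uv}+p_v(z)\}, & u\in\VA.
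\end{cases}
\end{equation}
Then $p_u(z)\in[0,1]$, and $p_u(z)$ is nondecreasing in $z$. Let $x^z$ be a pure attack that uses a maximizing link in \eqref{eq:p} at every adversarial node.

Let $P_x(u,e)$ be the fraction of the traffic starting at $u$ that would cross $e$ under $x$ if all capacities were infinite. For a weighting $y$, put $\phi_u(x,y)=\sum_ey_eP_x(u,e)$. Equivalently,
\begin{equation}
\label{eq:phi}
\phi_d=0,\qquad \phi_u=\sum_vx_{uv}(y_{uv}+\phi_v).
\end{equation}
Call $(x,y)$ \emph{admissible} if $y_{uv}+\phi_v(x,y)\le1$ on every link $(u,v)$.

\begin{proposition}
\label{prop:cert}
Let $z$ be a weighting.
\begin{enumerate}
\item[(a)] $\Delta(x^z)\ge\sum_{i\in\VA}R_ip_i(z)-c\cdot z$.
\item[(b)] If $(x,y)$ is admissible, then $p_u(z)\ge\sum_e\min\{y_e,z_e\}P_x(u,e)$ for all $u$.
\item[(c)] With $y_{uv}=\min\{z_{uv},1-p_v(z)\}$, the pair $(x^z,y)$ is admissible and $\phi(x^z,y)=p(z)$.
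\end{enumerate}
\end{proposition}

\begin{proof}
(a) Under $x^z$, every node $u$ satisfies
\begin{equation}
\label{eq:local}
F_up_u=\sum_v(f_{uv}+\delta_{uv})\min\{1,z_{uv}+p_v\}\le\sum_v\big(\delta_{uv}+c_{uv}z_{uv}+f_{uv}p_v\big).
\end{equation}
Sum over $u$. The left side becomes $\sum_iR_ip_i+\sum_{(u,v)}f_{uv}p_v$, and the terms $f_{uv}p_v$ cancel.

(b) Let $y'=\min\{y,z\}$ and $\phi'=\phi(x,y')$, and use induction in reverse topological order. On each link $(u,v)$, admissibility gives $y'_{uv}+\phi'_v\le1$. The induction hypothesis gives $y'_{uv}+\phi'_v\le z_{uv}+p_v(z)$. Comparing \eqref{eq:phi} with \eqref{eq:p} yields $\phi'_u\le p_u(z)$.

(c) We have $y_{uv}+p_v(z)=\min\{1,z_{uv}+p_v(z)\}\le1$. So $p(z)$ solves \eqref{eq:phi} for $(x^z,y)$.
\end{proof}

The loss of every attack has a certificate of this kind.

\begin{proposition}
\label{prop:exact}
Let $x$ be an attack and $O$ its set of overloaded links. Let $\phi_v$ be the fraction of the traffic starting at $v$ that would cross some link of $O$ under infinite capacities. Put $y_{uv}=1-\phi_v$ on $O$ and $y=0$ elsewhere. Then $(x,y)$ is admissible, and
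\begin{equation}
\label{eq:exact}
\Delta(x)=\sum_{e\in O}y_e\theta_e,\qquad\text{where }\ \theta_e=\sum_{i\in\VA}R_iP_x(i,e)-c_e\ge0.
\end{equation}
Moreover, some pure attack is optimal.
\end{proposition}

\begin{proof}
The quantity $y_{uv}+\phi_v$ equals $1$ on $O$ and $\phi_v$ elsewhere. Hence $\phi$ solves \eqref{eq:phi}, and $(x,y)$ is admissible. On every link,
\[
(f_{uv}+\delta_{uv})(y_{uv}+\phi_v)=\delta_{uv}+c_{uv}y_{uv}+f_{uv}\phi_v,
\]
because $f_{uv}=c_{uv}$ on $O$ and $\delta_{uv}=y_{uv}=0$ elsewhere. Summing as in \eqref{eq:local} gives $\Delta(x)=\sum_iR_i\phi_i-c\cdot y$, which is the identity in \eqref{eq:exact}. Removing capacities can only increase the traffic offered to a link, so $\theta_e\ge0$ on $O$. Finally, parts (b) and (a) of Proposition~\ref{prop:cert} give $\Delta(x)\le\sum_iR_ip_i(y)-c\cdot y\le\Delta(x^y)$, and $x^y$ is pure.
\end{proof}

The last assertion also appears as \cite[Proposition~3]{WM}.

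We now cut certificates into pieces that can be inserted and deleted separately. A \emph{target} $a=(e_a,z_a,q_a)$ consists of a finite-capacity link $e_a$, a weight $z_a\in\{1/M,2/M,\dots,1\}$, and a nonnegative vector $q_a=(q_{ai})_{i\in\VA}$. Its \emph{support} and \emph{value} are
\[
S_a=\{i:q_{ai}>0\},\qquad \val(a)=\sum_iR_iq_{ai}-c_{e_a}z_a.
\]
In a single-hop network, the basic example is an egress link together with the ingress nodes directed to it.

A \emph{family} is a finite list of targets, in which links may repeat. Its value is the sum of the values of its targets. Let $z(\F)$ be the weighting obtained by adding $z_a$ to link $e_a$ for each $a\in\F$. The family $\F$ is \emph{feasible} if
\begin{equation}
\label{eq:feas}
\sum_{a\in\F'}q_{ai}\le p_i(z(\F'))\qquad\text{for all }\F'\subseteq\F\text{ and }i\in\VA.
\end{equation}
Feasible families have three properties.
\begin{enumerate}
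\item[(F1)] A subfamily of a feasible family is feasible.
\item[(F2)] If no support of one feasible family meets a support of another, then their union is feasible. Indeed, for each $i$ only one of them contributes to the left side of \eqref{eq:feas}, and $p_i$ is nondecreasing.
\item[(F3)] If $\F$ is feasible, then $\Delta(x^{z(\F)})\ge\val(\F)$, by Proposition~\ref{prop:cert}(a).
\end{enumerate}
Property (F2) holds even when the routes serving the two families share adversarial nodes or bottlenecks. This is what allows a packing argument in multi-hop networks.

\subsection{Approximation Algorithm}

Fix a positive integer $t$. Given a price $\pi\ge0$, let $\net(a)=\val(a)-\pi|S_a|$, and extend this additively to families. For $U\subseteq\VA$ and a positive integer $B$, let $\Search(U,B,\pi)$ denote a family of maximum net value among the feasible families that have at most $t$ targets, on distinct links, with supports contained in $U$ and each of size at most $B$. The empty family is allowed.

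\begin{proposition}
\label{prop:search}
$\Search(U,B,\pi)$ can be computed with $N^{O(t)}$ arithmetic operations.
\end{proposition}

\begin{proof}
Enumerate the at most $(M^2+1)^t$ choices of distinct links $e_a$ and weights $z_a$. For each choice, assign to every $i\in U$ a subset $J_i$ of the chosen indices, with each index in at most $B$ subsets, so as to maximize
\begin{equation}
\label{eq:dp}
\sum_{i\in U}\big(R_ip_i(z(J_i))-\pi|J_i|\big)-\sum_ac_{e_a}z_a.
\end{equation}
Dynamic programming over the nodes of $U$ does this exactly. The state records how often each index has been used, so there are at most $(n+1)^t$ states and $2^t$ transitions from each.

A feasible family with these links and weights has net value at most \eqref{eq:dp}, evaluated at $J_i=\{a:i\in S_a\}$. This follows from \eqref{eq:feas}.

Conversely, let the sets $J_i$ be given. For each $i\in U$ separately, take the pair $(x,y)$ that Proposition~\ref{prop:cert}(c) provides for $z(J_i)$, and put $q_{ai}=y_{e_a}P_x(i,e_a)$. Put $q_{ai}=0$ for $i\notin U$. Then $q_{ai}=0$ for $a\notin J_i$, and $\sum_aq_{ai}=p_i(z(J_i))$. Since the links are distinct and $y_{e_a}\le z_a$, Proposition~\ref{prop:cert}(b) gives \eqref{eq:feas} for every subfamily. The resulting family meets all constraints and has net value at least \eqref{eq:dp}.
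\end{proof}

To see where earlier methods lose, suppose that an optimal single-hop attack overloads $n/s$ egress nodes by one unit each, using $s$ ingress nodes for each. One greedy choice can spoil $s$ of these targets, so greedy selection secures $n/s^2$ of them. Exhaustive search secures $t$. At $s=\sqrt{n/t}$, both methods secure only $t$ targets out of $\sqrt{nt}$.

Our remedy is to split the current solution into $\ell$ groups and to record, for each optimal target, only which groups it meets. There are just $2^\ell$ such patterns, far fewer than the optimal targets. So most optimal targets come in batches of $t$ with a common pattern, and a whole batch can be inserted at the cost of deleting the groups that block one member. Exchanges of several sets are standard in set packing \cite{HS,AH}, and the pigeonhole step over patterns is the one in the proof of the Erd\H{o}s--Stone theorem \cite{ES}. Algorithm~\ref{alg} implements the idea. The price $\pi$ keeps the total support small, which makes the grouping possible.

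\begin{algorithm}[!htp]
\caption{Grouped Local Search for Loss Maximization}
\label{alg}
\textbf{Input:} reduced acyclic network, integers $1\le\ell\le t$\;
$\F^*\leftarrow\Search(\VA,n,0)$;\quad $A_0\leftarrow\val(\F^*)$;\quad $B\leftarrow\lceil\sqrt{nt/\ell}\,\rceil$\;
\lIf{$A_0=0$}{\Return any pure attack}
\For{$A=\frac54A_0,\ (\frac54)^2A_0,\ \dots$}{
  $\pi\leftarrow A/(\ell B)$;\quad $\F\leftarrow\emptyset$\;
  \While{$\val(\F)<A$}{
    Split $\F$ into groups $\F_1,\dots,\F_\ell$ (possibly empty) with $\sum_{a\in\F_j}|S_a|\le2B-1$ for each $j$\;
    \For{$Q\subseteq\{1,\dots,\ell\}$}{
      $\mathcal K\leftarrow\bigcup_{j\notin Q}\F_j$;\quad $U\leftarrow\VA\setminus\bigcup_{a\in\mathcal K}S_a$\;
      $\F^Q\leftarrow\mathcal K\cup\{a\in\Search(U,B,\pi):\net(a)>0\}$\;
    }
    \eIf{some $Q$ has $\net(\F^Q)\ge\net(\F)+A/M$}{$\F\leftarrow\F^Q$\;}{\Return $x^{z(\F^*)}$\;}
  }
  $\F^*\leftarrow\F$\;
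}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Consider an acyclic network with $n\ge2$ adversarial nodes and spread $W$. Let $1\le t\le n^{1/4}$ be an integer, and let $\ell=\min\{t,\lceil\frac14\log n\rceil\}$. Algorithm~\ref{alg} uses $N^{O(t)}$ arithmetic operations on numbers of length polynomial in $|I|$. It outputs a pure attack whose loss satisfies
\[
\Delta_{ALG}\ \ge\ \frac{\sqrt{t\ell}}{10\,W\sqrt n}\,\Delta_{OPT}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{corollary}
\label{cor:c}
Let $c\ge1$. In acyclic networks with $\lceil10c\rceil\le\frac14\log n$, ratio $c/(W\sqrt n)$ is achievable with $N^{O(c)}$ operations. For every fixed $c$, ratio $\min\{1,c/(W\sqrt n)\}$ is achievable in polynomial time in all acyclic networks.
\end{corollary}

\begin{proof}
Take $t=\lceil10c\rceil$, so that $\ell=t$. If $c$ is fixed and the condition on $n$ fails, then $n$ is bounded, and we enumerate the at most $N^n$ pure attacks.
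\end{proof}

\subsection{Extension to Set Packing}
\label{sec:packing}

Consider nonempty sets $S$ with weights $w_S>0$ over $n$ elements, and let $Z=\max_Sw_S$. Create an adversarial ingress node of rate $Z$ for each element. For each set $S$, create an egress node of service rate $Z|S|-w_S$, linked from the elements of $S$. Add one egress node of service rate $Zn$, linked from all ingress nodes.

Under a pure attack, the node of $S$ loses $w_S$ if it receives all elements of $S$, and loses nothing otherwise. Thus $\Delta_{OPT}$ is the maximum weight of a packing, and a pure attack yields a packing whose weight equals its loss. Theorem~\ref{thm:main} therefore gives ratio $\sqrt{t\ell}/(10\sqrt n)$ for weighted set packing in time $|I|^{O(t)}$.

\section{Limits of Approximation}
\label{sec:limits}

In this section we show that neither parameter of Theorem~\ref{thm:main} leaves much room for improvement. Both theorems also exclude algorithms that have the stated ratio only for sufficiently large $n$.

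\subsection{Dependence on the Spread}

When normal nodes split traffic, one adversarial decision feeds many bottlenecks at once. The resulting factor $1/W$ cannot be avoided.

\begin{theorem}
\label{thm:spread}
Fix a rational $\theta>0$ and any $\epsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has ratio $n^{\epsilon}/(n^{\theta}\sqrt n)$ on acyclic networks with $W\le n^\theta$. This holds even if only one layer of relays separates the adversarial nodes from the egress nodes.
\end{theorem}

The proof, in Appendix~\ref{app:spread}, combines the usual independent set reduction \cite{LOS,FIMN} with a graph product. Since $\theta$ is arbitrary, no ratio of the form $1/n^{C}$ is achievable in polynomial time on all acyclic networks, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Dependence on the Running Time}

We use the Satisfiability Hypothesis (SH) of Stearns and Hunt \cite{SH}. By \cite[Lemma~2.1]{MIT}, it is equivalent to the following statement: for every $\beta>0$, 3SAT with $s$ variables and clauses in total has no deterministic $2^{O(s^{1-\beta})}$-time algorithm. SH is consistent with the recent refutations of the Exponential Time Hypothesis \cite{MIT}.

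\begin{theorem}
\label{thm:time}
Assume SH, and fix $\gamma,\epsilon>0$. Let $t=\lceil(\log n)^\gamma\rceil$ and $\ell=\min\{t,\lceil\frac14\log n\rceil\}$. No deterministic algorithm running in time $|I|^{O(t)}$ has ratio $(\log n)^\epsilon\sqrt{t\ell/n}$ on single-hop networks.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:time} together determine the single-hop trade-off for these $t$, up to a factor $(\log n)^\epsilon$. Under SH, the best ratio is about $t/\sqrt n$ for $\gamma\le1$ and about $\sqrt{t\log n/n}$ for $\gamma\ge1$.

The proof is in Appendix~\ref{app:time}. It starts from the consistency graph of \cite{FGLSS}, amplified by a disperser as in \cite{Zuc,CCK}. As in \cite{HSS}, consistency is then enforced by gadgets of intersecting sets. We use lines in finite planes for these gadgets, and a graph of large girth to keep the soundness nearly linear in $t$.

\section{Conclusion}

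We gave a local search algorithm for loss maximization in acyclic networks, with ratio $\Omega\big(\sqrt{t\min\{t,\log n\}}/(W\sqrt n)\big)$ using $N^{O(t)}$ operations for $t\le n^{1/4}$. We also proved conditional limits that nearly match it in $W$ for polynomial time, and in polylogarithmic $t$ for $W=1$. The gain in the single-hop ratio is asymptotic: we have not optimized the constant $10$, and we report no experiments. Networks that admit forwarding loops, and the selection of which nodes to hijack, remain for future work.

\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
By Proposition~\ref{prop:reduce}, it suffices to treat the reduced network. We construct a benchmark family, check that the algorithm terminates, and compare its last family with the benchmark.

\emph{Step 1: A benchmark family.} We claim that $\Delta_{OPT}\le MA_0$, and that there is a feasible family $\B$ with the following properties.
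\begin{enumerate}
\item[(B1)] Its targets have nonnegative values and lie on distinct links.
\item[(B2)] $\val(\B)\ge\Delta_{OPT}-A_0$.
\item[(B3)] Every adversarial node lies in at most $W$ of its supports.
\end{enumerate}
Take an optimal pure attack $x$, with $O$, $y$ and $\theta_e$ as in Proposition~\ref{prop:exact}. Let $e\in O$. Since the graph is acyclic, $x$ forms an admissible pair with the indicator vector of $e$. By Proposition~\ref{prop:cert}(b), the single target $(e,1,P_x(\cdot,e))$ is therefore feasible. Its value is $\theta_e$, so $\theta_e\le A_0$. Now \eqref{eq:exact} gives $\Delta_{OPT}\le MA_0$. This also settles the case $A_0=0$.

Put $z_e=\lfloor My_e\rfloor/M$. Let $\B$ contain the target $(e,z_e,z_eP_x(\cdot,e))$ for each $e\in O$ with $z_e>0$. The family is feasible by Proposition~\ref{prop:cert}(b), because $z\le y$. The target on $e$ has value $z_e\theta_e\ge0$, which gives (B1). Rounding lowers each of the at most $M$ terms of \eqref{eq:exact} by at most $A_0/M$, which gives (B2).

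For (B3), suppose that $i$ lies in the support of the target on $e=(u,v)$. Then some route of $i$ crosses $e$. Also $1-\phi_v=y_e>0$, so some route of $v$ avoids $O$. Joining the two gives a route of $i$ whose last link in $O$ is $e$. Hence the links whose supports contain $i$ form a set exposed to $i$, and there are at most $W$ of them.

\emph{Step 2: Invariants and running time.} By (F1) and (F2), the family $\F$ is always feasible. Each of its targets has positive net value and a support of size at most $B$. Whenever the body of the while loop starts, we have $\val(\F)<A$, and so
\[
\sum_{a\in\F}|S_a|\le\val(\F)/\pi<\ell B.
\]
To form the groups, list the targets in any order. Put a target in $\F_j$ if the support sizes of its predecessors sum to a number in $[(j-1)B,jB)$. This uses at most $\ell$ groups, each of total support size at most $2B-1$.

Each accepted exchange raises $\net(\F)$ by at least $A/M$, and $\net(\F)\le\val(\F)$. So the while loop runs at most $M$ times for each $A$. By (F3), $\val(\F)\le\Delta_{OPT}\le MA_0$, so the algorithm returns after $O(1+\log M)$ values of $A$. Each iteration makes $2^\ell\le2^t$ calls to $\Search$, and Proposition~\ref{prop:search} gives the bound $N^{O(t)}$. All the quantities $p_u$ and $P_x$ come from recursions on an acyclic graph, with pure attacks and weights that are multiples of $1/M$. Thus all numbers have polynomial length.

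\emph{Step 3: The last family.} Let $A$, $\pi$, $\F$ and the groups $\F_j$ be those at the moment of return. Then $A\ge A_0$ and $\net(\F)<A$. Also $\val(\F^*)\ge\frac45A$, so (F3) gives
\begin{equation}
\label{eq:alg}
\Delta_{ALG}\ge\tfrac45A.
\end{equation}

Remove the $t$ most valuable targets from $\B$, or all targets if there are fewer than $t$. By (F1), (B1) and the definition of $A_0$, their total value is at most $A_0$. Each remaining target therefore has value at most $A/t\le A/\ell=\pi B$. Let $\B'$ consist of the remaining targets of positive net value. Their supports have size less than $B$. By (B3), the support sizes in $\B$ sum to at most $Wn$. Together with (B2), this gives
\begin{equation}
\label{eq:opt}
\Delta_{OPT}\le2A+\pi Wn+\net(\B').
\end{equation}

The \emph{pattern} of $b\in\B'$ is the set of indices $j$ such that $S_b$ meets a support in $\F_j$. Let $m_Q$ be the number of targets of $\B'$ with pattern $Q$, and put $\Phi_Q=\sum_{j\in Q}\net(\F_j)\ge0$. Divide the targets with pattern $Q$ into $\lceil m_Q/t\rceil$ batches of size at most $t$.

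Each batch is feasible, uses distinct links, has supports of size at most $B$, and avoids the supports of all groups outside $Q$. It is thus a candidate in the call to $\Search$ for $Q$. Since that exchange was rejected, the batch has net value less than $\Phi_Q+A/M$. There are at most $|\B'|\le M$ batches in total, so
\begin{equation}
\label{eq:batch}
\net(\B')\le A+\frac1t\sum_Qm_Q\Phi_Q+\sum_Q\Phi_Q.
\end{equation}
The supports in $\F_j$ cover at most $2B-1$ nodes. By (B3), the index $j$ belongs to the patterns of at most $(2B-1)W$ targets. Consequently,
\[
\sum_Qm_Q\Phi_Q\le(2B-1)W\net(\F)\le(2B-1)WA,\qquad \sum_Q\Phi_Q=2^{\ell-1}\net(\F)\le2^{\ell-1}A.
\]
Substituting into \eqref{eq:batch} and \eqref{eq:opt} yields
\[
\frac{\Delta_{OPT}}{A}\le3+\frac{Wn}{\ell B}+\frac{(2B-1)W}{t}+2^{\ell-1}.
\]
Let $X=W\sqrt{n/(t\ell)}$. Since $B\ge\sqrt{nt/\ell}$, the second term is at most $X$. Since $2B-1\le3\sqrt{nt/\ell}$, the third is at most $3X$. Finally, $X\ge\sqrt n/t\ge n^{1/4}\ge2^{\ell-1}\ge1$, so the first and last terms sum to at most $4X$. Hence $\Delta_{OPT}\le8XA$, and \eqref{eq:alg} gives $\Delta_{OPT}\le10X\Delta_{ALG}$.
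\end{proof}

\section{Proof of Theorem \ref{thm:spread}}
\label{app:spread}

\begin{proof}
Zuckerman \cite{Zuc} proved that, for every $\beta>0$, it is NP-hard to approximate the independence number $\alpha(G)$ of a $\nu$-vertex graph $G$ within a factor $\nu^{1-\beta}$. By adding a vertex adjacent to all others, we may assume that $G$ has no isolated vertex. Write $\theta=b/(2a)$ with positive integers $a$ and $b$, and put $k=a+b$. We build a network with three layers.
\begin{itemize}
\item There is an egress node for each tuple $w\in V(G)^k$.
\item For each coordinate $j$ and vertex $u$, split the tuples with $w_j=u$ into $\nu^{a-1}$ classes of size $\nu^b$. Each class gets a normal relay of \emph{type} $(j,u)$, which divides its traffic equally among the egress nodes of the class.
\item For each $j$, each edge $\{u,v\}$ of $G$, and each pair of relays of types $(j,u)$ and $(j,v)$, there is an adversarial node with arrival rate $\nu^b$, linked to these two relays.
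\end{itemize}
This creates at most $k\nu^{2a}$ adversarial nodes. Add idle adversarial nodes, linked to a new egress node of infinite service rate, until $n=k\nu^{2a}$. Let $m_w\ge1$ be the number of adversarial nodes with a path to $w$, and give the link $(w,d)$ capacity $m_w-1$. All other capacities are infinite.

Under a pure attack, a non-idle adversarial node has $\nu^b$ routes and sends one unit along each. Hence $W\le\nu^b\le n^\theta$. Egress node $w$ loses one unit if all $m_w$ nodes send traffic toward it, and loses nothing otherwise.

Suppose that $w$ and $w'$ both lose traffic. Then $w_j$ and $w'_j$ cannot be adjacent in $G$, since otherwise one adversarial node would have to use both of its links. So each coordinate projects the losing tuples onto an independent set, and the loss is at most $\alpha(G)^k$.

Conversely, let $T$ be a maximum independent set. Each adversarial node is linked to at most one relay whose type has its vertex in $T$. Choosing that relay whenever it exists makes every tuple in $T^k$ lose one unit. Since some pure attack is optimal, $\Delta_{OPT}=\alpha(G)^k$.

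We have $n^{\theta+1/2}=\Theta(\nu^k)$. An algorithm with the stated ratio would therefore return an attack whose loss $\Delta$ satisfies $\Omega(\nu^{2a\epsilon-k})\,\alpha(G)^k\le\Delta\le\alpha(G)^k$. Then $\Delta^{1/k}$ would approximate $\alpha(G)$ within a factor $O(\nu^{1-2a\epsilon/k})$, which implies $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\section{Proof of Theorem \ref{thm:time}}
\label{app:time}

\begin{proof}
We use Dinur's nearly linear PCP theorem \cite{Din}, followed by the linear-size occurrence reduction of \cite{PY}. Together they give constants $\eta\in(0,1)$ and $b$, and a polynomial-time map from 3CNF formulas of size $s$ to 3CNF formulas $\varphi$ with $m\le s(\log s)^{O(1)}$ clauses. Each variable of $\varphi$ occurs in at most $b$ clauses. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates more than $2\eta m$ clauses of $\varphi$. Taking disjoint copies, we may assume $m\ge s$. Throughout, $s$ is sufficiently large.

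Fix a rational $\delta\in(0,\epsilon/3)$ and an integer $g\ge(\gamma+\delta)/\delta$. For an integer $h$, put
\[
J=\lceil h^\delta\rceil,\qquad k=\lceil h^{\gamma+\delta}\rceil,\qquad r=\lceil2k/\eta\rceil,\qquad D=2^{\lfloor\eta h/(4g)\rfloor},\qquad q=2D^{2g}.
\]
Choose the least $h$ with $Jhk\ge m$. Then $Jhk\le2m$, $m=\Theta(h^{1+\gamma+2\delta})$, and $k\le q\le e^{\eta h/2}$.

Divide the clauses into $hk$ blocks of at most $J$ clauses each. A block shares a variable with at most $3bJ$ blocks. In the unsatisfiable case, every assignment violates more than $2\eta m/J\ge\eta hk$ blocks.

\emph{Step 1: Samples of blocks.} We construct sequences $C_1,\dots,C_q$, each of $h$ blocks, with two properties.
\begin{enumerate}
\item[(C1)] Any $r$ of the sequences together contain more than $(1-\eta)hk$ distinct blocks.
\item[(C2)] At most $K=3bq^2Jh/k$ pairs of different sequences share a variable.
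\end{enumerate}
Draw all $qh$ entries independently and uniformly. Let $Z_1$ count the pairs formed by a set of at most $(1-\eta)hk$ blocks and a choice of $r$ sequences that all lie inside this set. Let $Z_2$ count the pairs of entries, from different sequences, whose blocks share a variable. Then
\[
\mathbb E Z_1\le2^{hk}q^re^{-\eta hr}\le2^{hk}e^{-\eta hr/2}\le(2/e)^{hk}<\tfrac12,\qquad
\mathbb E Z_2\le\frac{q^2h^2}{2}\cdot\frac{3bJ}{hk}=\frac K2.
\]
Fix the entries one at a time, keeping the conditional expectation of $Z_1+Z_2/K$ below $1$. At the end $Z_1=0$ and $Z_2<K$, which gives (C1) and (C2). Since $q^r=2^{O(hk)}$, each conditional expectation is a sum of $2^{O(hk)}$ explicit terms. The construction is thus deterministic and takes time $2^{O(hk)}$.

\emph{Step 2: A graph of large girth.} Start with the empty graph on $\{1,\dots,q\}$. As long as possible, join two vertices that have degree less than $D$ and are at distance at least $2g$. The resulting graph $H$ has maximum degree at most $D$ and no cycle of length at most $2g$. Its vertices of degree less than $D$ all lie in one ball of radius $2g-1$, so there are at most $D^{2g}=q/2$ of them. Hence $H$ has $L\ge qD/4$ edges.

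Any set of at most $r$ vertices of $H$ spans at most $r(1+r^{1/g})$ edges. Otherwise, repeatedly deleting vertices of degree at most $1+r^{1/g}$ from the induced subgraph would leave a nonempty subgraph whose degrees all exceed $1+r^{1/g}$. By the girth condition, a breadth-first tree of depth $g$ in that subgraph would have more than $r$ vertices, which is impossible.

\emph{Step 3: The set system.} Let $Y_\alpha$ be the set of variables in $C_\alpha$, so $|Y_\alpha|\le3Jh$. Let $\mathbb F$ be the field with $2D$ elements. For each unordered pair $\{\alpha,\beta\}$, including $\alpha=\beta$, divide $Y_\alpha\cap Y_\beta$ into nonempty \emph{chunks} of at most $\log(2D)=\Theta(h)$ variables. We need $O(J)$ chunks for each pair, and none if the intersection is empty.

For each chunk, create a new copy of the plane $\mathbb F^2$, and encode the assignments of the chunk injectively in $\mathbb F$. Say that an edge of $H$ \emph{uses} this plane if it is incident with $\alpha$ or $\beta$. At most $2D$ edges use the plane, and we give them distinct intercepts $\tau_f\in\mathbb F$. The universe consists of the points of all planes and one private element for each edge of $H$.

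For each edge $f=\{\alpha,\alpha'\}$, and each assignment $\sigma$ of $Y_\alpha\cup Y_{\alpha'}$ that satisfies all clauses in $C_\alpha$ and $C_{\alpha'}$, create a set $S_{f,\sigma}$. It contains the private element of $f$. In each plane that $f$ uses, it also contains the line $\{(\xi,\hat\sigma\xi+\tau_f):\xi\in\mathbb F\}$, where $\hat\sigma$ encodes the restriction of $\sigma$ to the chunk.

Two lines with different intercepts are disjoint exactly when their slopes are equal. For edges $f\ne f'$, the chunks of the planes used by both edges cover exactly their common variables. Therefore two of our sets are disjoint if and only if they belong to different edges and their assignments agree on all common variables.

If $\varphi$ is satisfiable, the restrictions of a satisfying assignment give $L$ disjoint sets. Suppose instead that $\varphi$ is unsatisfiable. The assignments of any packing extend to one global assignment, and it satisfies $C_\alpha$ for every endpoint $\alpha$ of an edge in the packing. By (C1), there are fewer than $r$ such endpoints. By Step~2, the packing has at most
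\[
L_0=r(1+r^{1/g})=O(kh^\delta)
\]
sets.

\emph{Step 4: The gap and the running time.} Give each set weight $1$, and form the single-hop network of Section~\ref{sec:packing}. Its maximum loss is at least $L$ in the satisfiable case and at most $L_0$ otherwise. By (C2) and $qD\le4L$, the number of adversarial nodes is
\[
n=L+O\big(JD^2(q+\min\{q^2,K\})\big)=O\big(J^2L^2\min\{1,h/k\}\big).
\]
Since also $n\ge L$, we have $\log n=\Theta(h)$. Hence $t=\Theta(h^\gamma)$, $k=\Theta(th^\delta)$ and $\ell=\Theta(\min\{t,h\})$. It follows that
\[
\frac{L_0}{L}=O\!\left(\frac{h^\delta J\sqrt{k\min\{k,h\}}}{\sqrt n}\right)=O\!\left(h^{3\delta}\sqrt{\frac{t\ell}{n}}\right).
\]
As $3\delta<\epsilon$, this is less than $(\log n)^\epsilon\sqrt{t\ell/n}$ for large $s$. An algorithm with the stated ratio would thus return an attack of loss greater than $L_0$ exactly when $\varphi$ is satisfiable.

There are at most $L2^{6Jh}$ sets, so $|I|=2^{O(Jh)}$. Building the network, running the algorithm and evaluating its attack take total time
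\[
2^{O(hk)}+2^{O(Jht)}=2^{O(h^{1+\gamma+\delta})}=2^{O(m^{1-\beta})},\qquad \beta=\frac{\delta}{1+\gamma+2\delta}>0.
\]
Since $m\le s(\log s)^{O(1)}$, this decides 3SAT in time $2^{O(s^{1-\beta/2})}$, contradicting SH.
\end{proof}

\end{document}
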